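# On the Price of Acyclicity for Influence Spread in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Influence spread under the independent cascade model is often estimated by pruning the network to a directed acyclic graph (DAG). We ask by what factor the edge probabilities must be raised for the best DAG to recover the influence lost in pruning. The answer depends on whether influence is reciprocal. In every symmetric network on $n$ nodes, and for every seed set, a factor $n^{o(1)}$ lets some DAG recover a $1-o(1)$ fraction of the spread. No assumption is made on the degrees, the expansion or the probabilities, and a factor $\Omega(\log n)$ can be necessary. In directed networks, recovering even a constant fraction can require a factor $\Omega(n^{2/5})$.

## I. Introduction

Influence in a social network can travel in either direction along a friendship, and the direction it takes depends on who is activated first. A DAG fixes every direction before the cascade starts. This makes DAGs convenient for computation. Nguyen and Zheng [1] observed that a cascade on a DAG is a Bayesian network. They proposed two ways of pruning a general network to a DAG, and ran belief propagation on the result to select seeds under a budget. Their evidence that little influence is lost is experimental.

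In the worst case, pruning loses almost everything. On the complete graph with probabilities $2/n$, one seed influences $\Omega(n)$ nodes, but only $O(1)$ in any acyclic subgraph. This example is fragile, however, since multiplying the probabilities by $O(\log n)$ repairs it. It is therefore natural to measure the cost of pruning by the increase in the probabilities that compensates for it. We call this factor the *boost*.

We obtain the following results.

- In every symmetric network, a boost of $\exp(O((\ln n)^{4/5}\ln\ln n))=n^{o(1)}$ suffices for some DAG to recover a $1-1/\ln n$ fraction of the spread.
- There are directed networks with spread at least $n/4$ in which every DAG with boost $K$ has spread at most $Kn^{3/5}$.
- On symmetric networks, the best DAG can need a logarithmic boost, while both constructions of [1] can need a linear one.

Section II reviews earlier work, and Section III states the problem and the theorems. Section IV coarsens a symmetric network into a hierarchy, from which Section V builds the DAG. Section VI concludes. The Appendix contains the proofs.

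## II. Related Work

Kempe *et al.* [2] formulated influence maximization under the independent cascade (IC) model. Chen *et al.* replaced the network by local trees for this model [3], and by local DAGs for the linear threshold model [4]. Nguyen and Zheng [1] rank nodes by their most probable path from the seeds and retain edges that follow the ranking. Liu and Tao [5] study influence maximization when the input is already a DAG. We know of no earlier worst-case bound on the boost needed by the best acyclic subgraph.

The closest results concern edges that never fail. Bessy *et al.* [6] show that every strongly connected digraph has an ordering in which a constant fraction of all pairs are joined by forward paths. Elberfeld *et al.* [7] show that an undirected graph can be oriented to connect an $\Omega(1/\log n)$ fraction of any given pairs. We reuse the centroid argument familiar from such results. Assadi *et al.* [8] prove lower bounds for covering shortest paths by DAGs, using graphs built from small strongly connected pieces. Our directed example shares this idea. With reliable edges, a single seed set poses no difficulty, since a search forest loses nothing. Our difficulty is that the ordering must be chosen before the live edges are known.

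For random edges, Karger [10] shows that a minimum cut of logarithmic expected size keeps an undirected graph connected, with no constraint on directions. Casteigts *et al.* [9] find thresholds of order $(\log n)/n$ for increasing paths in randomly edge-ordered random graphs. This is the phenomenon behind the complete graph example.

Our proof borrows repeated contraction of clusters [11], [12], recursive sparse cuts [13], ball growing [14], the second moment method for random paths [15], and heavy paths in trees [16].

## III. The Acyclic Pruning Problem

### A. Problem Formulation

A network is a directed graph on $n$ nodes in which each arc $(u,v)$ is *live* independently with probability $p(u,v)$. The spread $\sigma(S)$ is the expected number of nodes reachable from the seed set $S$ along live arcs. The network is *symmetric* if $p(u,v)=p(v,u)$ for all $u,v$.

**Boosted pruning.** Given an ordering $\pi$ of the nodes and $K\ge1$, keep only the forward arcs and replace each probability $p$ by $\min(1,Kp)$. Denote the resulting spread by $\sigma_{\pi,K}(S)$. Every acyclic subgraph consists of forward arcs of some ordering. We ask how large $K$ must be for $\max_\pi\sigma_{\pi,K}(S)$ to approach $\sigma(S)$.

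### B. Limits of Pruning

**Proposition 1.** *For each of the following statements, there are symmetric networks with a single seed and spread $\Omega(n)$ in which it holds for all $K\ge 1$.*

*(a) Every DAG with boost $K$ has spread at most $e^{2K}$.*

*(b) The graphs DAG 1 and DAG 2 of [1], with boost $K$, have spread at most $1+4K$.*

In a directed network, even the best ordering can need a polynomial boost.

**Theorem 1.** *For infinitely many $n$ there is a network with a seed $s$ such that $\sigma(\{s\})\ge n/4$, while $\sigma_{\pi,K}(\{s\})\le Kn^{3/5}$ for every ordering $\pi$ and every $K\ge1$.*

The proof bounds the expected number of live paths. The same bound therefore holds for the single-pass belief propagation estimate of [1], which never exceeds that number.

### C. Symmetric Networks

Our main result is that symmetry excludes all such examples.

**Theorem 2.** *There is a constant $C$ such that the following holds for all sufficiently large $n$, with*
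$$K=\exp\big(C(\ln n)^{4/5}\ln\ln n\big).$$
*For every symmetric network on $n$ nodes and every seed set $S$, some ordering $\pi$ satisfies*
$$\sigma_{\pi,K}(S)\ge\Big(1-\frac1{\ln n}\Big)\sigma(S).$$

If only $p(u,v)\le\lambda p(v,u)$ holds for all $u,v$, then boost $\lambda K$ suffices. To see this, apply the theorem to the probabilities $\max(p(u,v),p(v,u))$.

## IV. Coarsening a Symmetric Network

Contract the nonempty seed set to one node $s$, keeping parallel edges. Treat each pair of opposite arcs as an edge $e$ with probability $p_e>0$. An ordering uses an edge in one direction only, so one coin per edge suffices in the boosted network.

Table I lists the parameters, whose exponents are not optimized. Throughout, $n$ is large. We repeatedly use that $B=n^{o(1)}$, while $\ln n$, $R$, $m$, $2^R$, $1/\varepsilon_0$ and $1/\theta_R$ are all $B^{o(1)}$.

**Table I: Notation**

| Symbol | Value | Role |
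|---|---|---|
| $B$ | $\lceil\exp((\ln n)^{4/5}\ln\ln n)\rceil$ | progress per round |
| $\ell$ | $\lceil4\ln n/\ln B\rceil$ | maximum route length |
| $R$ | $\ell^2$ | number of rounds |
| $m$ | $\ell\lceil2\ell^{\ell+1}\ln n\rceil$ | bound on sharing |
| $A$ | $B^{126}$ | penalty for a shared block |
| $\delta,\ d_0,\ \tau$ | $A^{-5},\ \delta B^{-4},\ d_0A^{-2}$ | weight thresholds |
| $K_0,\ K$ | $B\delta^{-2},\ B^{63}K_0$ | intermediate and final boost |
| $\varepsilon_r,\ \theta_r$ | $(\ln n)^{2(r-R-1)},\ \varepsilon_0^{3r}$ | guarantees after round $r$ |

### A. Blocks and Routes

We maintain a partition of the nodes into *blocks*, each either *active* or *retired*. Paths between blocks are taken in the multigraph obtained by contracting every block, and they repeat no block.

**Definition 1 (Route).** A *route* is a path with between $1$ and $\ell$ edges whose inner blocks are retired. Its weight is $\mathrm{wt}(P)=\prod_{e\in P}Bp_e$. The *degree* of an active block is the total weight of routes from it to other active blocks. We write $W$ for half the sum of these degrees.

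Algorithm 1 merges well-connected blocks and retires weakly attached ones. Retired blocks cannot simply be deleted, since together they may carry all the influence between two active blocks.

> **Algorithm 1: Coarsening**
>
> 1. Make every node an active block.
> 2. Repeat the following phase $\ell$ times.
>    - Perform $\ell$ *rounds*. In each, merge every group given by Lemma 2 into one active block.
>    - Simultaneously retire all active blocks of degree at most $\delta$, except the block containing $s$.

We measure the overlap of two paths by
$$\kappa_a(P,P')=a^{\#\{\text{common inner blocks}\}}\prod_{e\in P\cap P'}\Big(1+\frac1{K_0p_e}\Big).$$

**Lemma 1.** *The following hold at all times.*

*(a) The routes from a retired block to the active blocks have total weight at most $\delta$. So do the routes from it to any one other retired block.*

*(b) If $P$ is a route between active blocks, and $P'$ ranges over all such routes in both directions, then*
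$$\sum_{P'}\mathrm{wt}(P')\big(\kappa_A(P,P')-1\big)\le9\ell A\delta^2 .$$

### B. Choosing the Groups

**Definition 2 (Group).** A *group* is a set of active blocks, called its *members*, with weights $0\le c(P)\le2m\,\mathrm{wt}(P)$ on the routes between them. Let $c(X,Y)$ be the total for a pair of members, and call the pair *heavy* if $c(X,Y)>\tau$. We require two properties.

1. The members are partitioned into *cells*. Each cell with at least two members carries a graph of non-heavy pairs, with weighted degrees at least $d_0$ and conductance at least $B^{-4}$.
2. The members are spanned by a rooted tree of depth at most $B^5$. Each tree edge is a heavy pair or a pair within one cell.

The group *uses* the inner blocks of its routes with $c(P)>0$. Conductance is the minimum, over cuts, of the cut weight divided by the smaller of the two total degrees.

A retired block occupies only one place in an ordering, so few groups should depend on it.

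**Lemma 2.** *If $N$ blocks are active, there are disjoint groups such that each retired block is used by at most $m$ of them, and merging them reduces $W$ to at most $\max(W,\delta N)/B$. With these groups, Algorithm 1 ends with a single active block.*

A *marked path* of a group is a path between two members whose inner blocks are members or retired blocks used by the group. Its inner blocks are assigned strictly increasing *positions* in $\{1,\dots,B^{11}\}$. Two marked paths are *compatible* if each common inner block has the same position in both.

**Lemma 3.** *For each tree edge $XY$ of a group, there is a distribution on marked paths from $X$ to $Y$ such that two independent samples satisfy*
$$\mathbb E\big[\kappa_A(\gamma,\gamma');\ \gamma,\gamma'\text{ compatible}\big]\le B^{30}.$$

## V. DAG Construction

### A. Labels and Territories

Fix a run of Algorithm 1. We now draw independent labels, which specify where each block will stand if it is needed as a relay.

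In each round, every active block draws a uniform tuple
$$(\text{colour},\text{slot},\text{trial},\text{position})\in[B^7]\times\{-2B^5,\dots,2B^5\}\times[B^{100}]\times[B^{11}].$$

Every retired block draws one further label. With probability $1/2$, it is *final* and receives a uniform position in $[\ell]$. Otherwise it receives a uniform tuple as above, a uniform round in $[R]$, and a uniform index in $[m]$. The index names one of the groups using that block in that round, if such a group exists. Every possible label has probability at least $B^{-125}$.

A block formed from a group *owns* the members of the group and the retired blocks whose labels name it. The *territory* of an initial singleton is itself. The territory of a merged block is the union of the territories of the blocks it owns. Each block has at most one owner, so blocks with the same owner have disjoint territories, as do blocks with no owner.

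### B. Switches and Links

Given an ordering of the territory of $X$ and nodes $u,v\in X$, write $u\Rightarrow_r v$ if, at boost $K$, the territory contains a live forward path from $u$ to $v$ with probability at least $1-n^{3r}e^{-B}$.

**Definition 3 (Switch).** A block $X$ is an *$r$-switch* if it has both of the following properties.

(a) For all probability measures $\nu,\mu$ on $X$, there are an ordering and at most $2^r$ pairs of sets $I_j,O_j\subseteq X$ such that
$$u\Rightarrow_r v\ \text{ for all }u\in I_j,\ v\in O_j,\qquad \nu(I_j)\ge\theta_r,\qquad \mu\Big(\bigcup_jO_j\Big)\ge1-\varepsilon_r .$$

(b) There is a random ordering under which each pair $u,v\in X$ satisfies $u\Rightarrow_r v$ with probability at least $\theta_r$.

Property (a) lets influence entering according to $\nu$ reach almost all of $\mu$. Several pairs are needed because a path entered along its middle must send influence toward both ends. Property (b) lets the block act as a relay when its entry and exit nodes are unknown.

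**Lemma 4.** *With probability at least $1-e^{-B}$, the labels have the following property for every $r<R$. If all blocks present before round $r+1$ are $r$-switches, they can be given orderings, called relay orderings, such that the following holds.*

*For each tree edge $XY$ of that round, in either direction, and each colour and slot, there is a probability measure $\omega$ on $X\times Y$, called a link. For every $F\subseteq X\times Y$ with $\omega(F)\ge1/B$, with probability at least $1-e^{-B}$ there is a path from $X$ to $Y$ such that:*

- *its edges are live at boost $K$, and its first and last nodes form a pair in $F$;*
- *its inner blocks are owned by the new block, and their labels have the given colour and slot and increasing positions;*
- *each inner block satisfies entry $\Rightarrow_r$ exit in its relay ordering.*

We call such labels *good*.

**Lemma 5.** *If the labels are good, every block present after round $r$ is an $r$-switch.*

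### C. The Final Ordering

The ordering for Theorem 2 begins with the territory of the last active block, which contains $s$. By property (a), the seed reaches almost all of that block. The territories of the final blocks follow in order of position. Only some retired blocks are final, but retired blocks are so rarely activated in the original network that the boost compensates for the others.

## VI. Conclusion

Pruning a cascade network to a DAG costs a subpolynomial boost when influence is symmetric, and can cost a polynomial boost otherwise. Theorem 2 is an existence result with large constants, and we do not claim an efficient algorithm. We leave open whether a polylogarithmic boost suffices for symmetric networks, and what the right exponent is for directed ones.

## Appendix

### Proof of Proposition 1

(a) Take the complete network with probabilities $2/n$. Exploration from the seed examines each pair at most once, so the set reached is distributed as a component of $G(n,2/n)$. Its expected size is $\Omega(n)$. A forward path from the seed is determined by its set of nodes. The expected number of live forward paths is therefore at most $(1+2K/n)^{n-1}\le e^{2K}$.

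(b) Take nodes $s,t,u_1,\dots,u_k$, where $k\ge2$, with symmetric probabilities
$$p(s,t)=2/k,\qquad p(s,u_i)=1/k,\qquad p(u_i,t)=1/2 .$$
Some path $s\to u_i\to t$ is live with probability at least $1-e^{-1/2}$. Hence $\sigma(\{s\})\ge(1-e^{-1/2})k/2$.

The most probable path from $s$ to $t$ has probability $2/k$, and the most probable path to $u_i$ has probability $1/k$. Both constructions of [1] thus rank $t$ before every $u_i$ and omit all arcs $u_i\to t$. With boost $K$, node $t$ is then active with probability at most $2K/k$, and each $u_i$ with probability at most $3K/k$. ∎

### Proof of Theorem 1

Create a *port* $(i,x)$ for each $i\in[k]$ and $x\in\{0,1,2\}^k$. In layer $i$, join each triple of ports differing only in coordinate $i$ to its own *hub*, in both directions. Add the arcs $(i,x)\to(i+1,x)$, and arcs from each port $(k,x)$ to $k$ private leaves. All these arcs have probability 1. Finally, add the arcs $s\to(1,x)$ with probability $3^{-k}$.

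There are $n=1+\frac73k3^k$ nodes. One live arc out of $s$ activates every leaf. Thus $\sigma(\{s\})\ge(1-1/e)k3^k\ge n/4$ for large $k$.

Fix an ordering and a boost $K$. Let $y_i(x)$ be the expected number of live forward paths from $s$ to $(i,x)$, and put $y_0(x)=\min(1,K3^{-k})$. Then $y_i=M_iy_{i-1}$, where $M_i$ has a diagonal block $I+vu^{\mathsf T}$ for each hub. Here $u$ marks the ports that keep their arc to the hub, and $v$ marks those that keep their arc from it.

The vectors $u,v$ have disjoint supports within a triple. Hence they are orthogonal and $b=\|u\|_2\|v\|_2\le\sqrt2$. The block has operator norm
$$\frac{b+\sqrt{b^2+4}}2\le\frac{\sqrt2+\sqrt6}2<1.932<3^{3/5}.$$
It follows that $\sum_xy_i(x)\le3^{k/2}\|y_i\|_2\le K\cdot1.932^i$.

The hubs of layer $i$ receive at most $\sum_xy_{i-1}(x)$ paths in expectation, and the leaves at most $k\sum_xy_k(x)$. The total is at most $1+3kK\cdot1.932^k$, which is at most $Kn^{3/5}$ for large $k$. ∎

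### Proof of Lemma 1

(a) We prove both bounds for routes with at most $k$ edges, by induction on $k$. Let the routes start at the retired block $w$. If they end at another retired block, reverse them if necessary so that $w$ retired no later than that block.

Follow a route until it first enters a node whose block was active just before $w$ retired. At that time, this initial part was a route from $w$ to another active block. The possible initial parts therefore have total weight at most $\delta$. Given the initial part, the remainder is either forced to be empty or is a shorter route from a retired block to the same target. By induction, the remainders have total weight at most 1.

(b) If $P'$ shares an edge with $P$ but no inner block, both consist of the same single edge. Its two directions contribute $2B/K_0=2\delta^2$.

Suppose instead that $P'$ shares $j\ge1$ inner blocks with $P$. There are at most $\ell^j$ choices for their sequence, and they cut $P'$ into $j+1$ segments. By (a), the choices for each segment have total weight at most $\delta$.

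A segment containing an edge of $P$ consists of that edge alone. There are at most two such choices, and the factor $1+1/(K_0p_e)$ adds $B/K_0=\delta^2$ for each. Each segment thus contributes at most $2\delta$. The whole sum is at most
$$2\delta^2+\sum_{j\ge1}(\ell A)^j(2\delta)^{j+1}\le9\ell A\delta^2 .\qquad∎$$

### Proof of Lemma 2

Splitting off the first edge of a route and applying Lemma 1(a) gives $W\le Bn^2$.

**Layerings.** A *layering* consists of a length $k\le\ell$ and, if $k>1$, a map from the retired blocks to $[k-1]$. A directed route *matches* it if the route has $k$ edges and its $i$th inner block is mapped to $i$ for every $i$. A random layering of the right length is matched with probability at least $\ell^{-\ell}$. There are at most $n^\ell$ sequences of inner blocks. Hence there are $m$ layerings such that every directed route matches one of them.

A *copy* is a pair $(P,j)$, where $P$ is a directed route between active blocks that matches layering $j$. Give it weight $\mathrm{wt}(P)$. The copies have total weight $W'\le2mW$.

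A *token* is a pair $(w,j)$ with $w$ retired. The copy $(P,j)$ *lies in* a set $C$ of active blocks and tokens if $C$ contains both ends of $P$ and the token $(w,j)$ for each inner block $w$. Let $\mathrm{wt}(C)$ be the total weight of the copies lying in $C$.

Put $\beta=B^{-2}$. Partition the active blocks and tokens into classes so as to maximize $\sum_C\mathrm{wt}(C)^{1-\beta}$. At most $n$ classes have positive weight. Comparison with the one-class partition and Hölder's inequality give
$$(W')^{1-\beta}\le n^\beta\Big(\sum_C\mathrm{wt}(C)\Big)^{1-\beta},
\qquad\text{so}\qquad
\sum_C\mathrm{wt}(C)\ge(1-2\beta\ln n)W'.\tag{1}$$

**Cells and pieces.** Fix a class $C$ of positive weight with $N_C$ active blocks. Let $c(P)$ be the total weight of the copies of $P$ lying in $C$, in either direction. In the graph of non-heavy pairs, repeat the following step as long as possible. If a block has weighted degree in $(0,d_0)$, delete its pairs. Otherwise, delete a cut of conductance below $B^{-4}$ in some component. The final components are the cells.

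Deletions of the first kind cost at most $d_0N_C$. Charge each deleted cut to its side of smaller total degree, in proportion to degree. Whenever a block is charged, the total degree of its component at least halves. This total lies in $[d_0,2W']$, so each block is charged $O(\ln n)$ times. The cuts therefore cost $O(B^{-4}\ln n)\,\mathrm{wt}(C)$.

Now contract the cells and consider the heavy pairs. Grow a ball until its boundary weight is at most $B^{-4}$ times the sum of its inner weight and $\mathrm{wt}(C)/n$. Remove it and repeat. Each growth step multiplies that sum by at least $1+B^{-4}$, so the radii are $O(B^4\ln n)$. The total weight cut is at most $2B^{-4}\mathrm{wt}(C)$.

Call the resulting sets of blocks *pieces*. Each piece satisfies Definition 2. The weight between different pieces is
$$x_C\le d_0N_C+O(B^{-4}\ln n)\,\mathrm{wt}(C).\tag{2}$$

**One piece dominates.** Fix a token $(w,j)\in C$, and consider route segments that follow layering $j$ and use only tokens of $C$. Let $\alpha_a$ be the weight of the initial segments from piece $a$ to $w$. Let $\alpha'_b$ be the weight of the final segments from $w$ to piece $b$.

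For $a\ne b$, any two such segments concatenate to a copy, because their inner blocks lie in different layers. Thus the weight between different pieces through this token is $\sum_{a\ne b}\alpha_a\alpha'_b$. The weight within piece $a$ through it is at most $\alpha_a\alpha'_a$.

Give the token to a piece $b$ maximizing $\alpha_b\alpha'_b$. For every other piece $a$, the arithmetic-geometric mean inequality gives
$$\alpha_a\alpha'_b+\alpha_b\alpha'_a\ge2\alpha_a\alpha'_a .$$
So the internal weight lost at this token is at most the crossing weight through it. Each copy has at most $\ell-1$ tokens. The pieces, with their tokens, therefore have total weight at least $\mathrm{wt}(C)-\ell x_C$.

Let $y_a$ be these weights divided by $\mathrm{wt}(C)$, and let $g=\ell x_C/\mathrm{wt}(C)$. Splitting $C$ cannot improve the maximizing partition, so
$$1\ge\sum_ay_a^{1-\beta}\ge(1-g)\big(\max_a y_a\big)^{-\beta}$$
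when $g<1$. Hence $\max_ay_a\ge1-g/\beta$, a bound that is trivial when $g\ge1$.

Take a piece attaining the maximum as the group of $C$, with the weights $c$. A retired block has $m$ tokens, so at most $m$ groups use it. By (1) and (2), the weight left after merging is at most
$$2\beta W'\ln n+\frac\ell\beta\sum_Cx_C\le B^{-2+o(1)}(W+\delta N)\le\frac{\max(W,\delta N)}B .$$

**Termination.** Suppose a phase starts with $N$ active blocks. Since $B^\ell\ge n^4$, its $\ell$ rounds give $W\le\delta N/B$. At most $2N/B$ blocks then have degree above $\delta$. If $N<B/2$, only the block of $s$ stays active. Otherwise at most $4N/B$ blocks do. Since $(B/4)^{\ell-1}\ge n$, the $\ell$ phases suffice. ∎

### Proof of Lemma 3

Lemma 1(b) and $c\le2m\,\mathrm{wt}$ give, for each route $P$ between active blocks,
$$\sum_{P'}c(P')\big(\kappa_A(P,P')-1\big)\le18m\ell A\delta^2\le\tau.\tag{3}$$
If $XY$ is heavy, choose a route from $X$ to $Y$ in proportion to $c$, and number its inner blocks consecutively. By (3), the expectation is at most 2.

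**The walk.** Suppose now that $X$ and $Y$ share a cell. Walk on the graph of the cell, choosing at each step a route in proportion to $c$. Let $Q$ be the transition matrix and $\rho$ its stationary distribution. Then $Q(x,y)\le\tau/d_0=A^{-2}$ and $\rho(y)\ge n^{-3}$.

By [17], a reversible chain $L$ with holding probabilities at least $1/2$ and conductance $\Phi$ satisfies
$$|L^k(x,y)/\rho(y)-1|\le(1-\Phi^2/2)^k/\min\rho .$$
Take $L=(I+Q)/2$ and $T=B^9$. Then $L^{2T}(x,y)/\rho(y)\in[1/2,3/2]$.

The coefficient of $Q^T$ in $L^{2T}$ is at least $1/(2T+1)$, so $Q^T(x,y)\le5T\rho(y)$. Also, $Q^{B^{10}}L^{2T}$ is an average of powers of $Q$. Hence some $t\in[B^{10},B^{10}+2T]$ has $Q^t(X,Y)\ge\rho(Y)/2$.

Run the walk for $t$ steps from $x_0=X$. Let step $i$ use the route $P_i$ and end at $x_i$. If $f\ge0$ depends only on the steps outside a window $a+1,\dots,a+T$, then the bound on $Q^T$ and reversibility give
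$$\mathbb E[f;\,x_t=Y]\le5T\rho(Y)\,\mathbb E^*[f].\tag{4}$$
Under $\mathbb E^*$, the steps before the window form a walk from $X$. The steps after it, read backward, form an independent walk from $Y$.

**Repeated blocks.** A block repeats only if $x_i=x_j$, or if $P_i$ and $P_j$ share an inner block, for some $i<j$. Choose a window avoiding $i$ and $j$. Under $\mathbb E^*$, each of these events has probability at most $A^{-2}$. This follows by exposing one of the two steps last, and using the bound on $Q$ or (3). The case $x_0=x_t$ is impossible because $X\ne Y$.

By (4), walks that end at $Y$ and repeat a block have probability at most $5T(t+1)^2A^{-2}\rho(Y)\le\rho(Y)/4$. Condition the walk on ending at $Y$ with no repeated block, an event of probability at least $\rho(Y)/4$. Give $x_i$ position $i\ell$, and give the $k$th inner block of $P_i$ position $(i-1)\ell+k$. This defines the distribution.

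**Overlap.** For two independent unconditioned walks, put
$$f_i=A^{\mathbf 1[x_i=x'_i]}\,\kappa_A(P_i,P'_i).$$
If $f_i>1$, then $P'_i$ ends at an end of $P_i$ or shares an inner block with it. Given the past, this has probability at most $3A^{-2}$. Together with (3), this yields
$$\mathbb E[f_i;\,f_i>1\mid\text{past}]\le4/A,\qquad \mathbb E[f_i\mid\text{past}]\le1+4/A.\tag{5}$$
Compatible paths share members only at equal times, and share retired blocks and edges only within equal steps. We distinguish two cases.

First, suppose $f_i=1$ throughout some window of $T$ steps. Then $\kappa_A(\gamma,\gamma')$ is at most the product of the $f_i$ before the window and the corresponding factors for the reversed walks after it. Apply (4) to both walks, then (5), and sum over windows. The contribution is at most
$$t\,(5T\rho(Y))^2(1+4/A)^t\le100B^{28}\rho(Y)^2 .$$

Otherwise, each of $B$ disjoint windows contains a step with $f_i>1$. Since $\kappa_A(\gamma,\gamma')\le\prod_if_i$, the bounds (5) show that the contribution is at most $2(4T/A)^B\le\rho(Y)^2$.

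Dividing the sum by $(\rho(Y)/4)^2$ gives at most $B^{30}$. ∎

### Proof of Lemma 4

**Labels.** Fix a round, a directed tree edge, a colour, a slot and a trial. A marked path *fits* if the label of each inner block agrees with these data and with its position. For retired blocks, the label must also name the group.

Let $\mathcal P$ be the distribution of Lemma 3, and put
$$h(\gamma)=\mathcal P(\gamma)\frac{\mathbf 1[\gamma\text{ fits}]}{\Pr(\gamma\text{ fits})},\qquad
H_1=\sum_\gamma h(\gamma),\qquad
H_2=\sum_{\gamma,\gamma'}h(\gamma)h(\gamma')\,\kappa_{1/\theta_R}(\gamma,\gamma').$$
Incompatible paths never both fit, and $B^{125}/\theta_R\le A$. Thus $\mathbb EH_1=1$ and $\mathbb EH_1^2\le\mathbb EH_2\le B^{30}$. By the Paley–Zygmund and Markov inequalities, with probability at least $B^{-30}/8$ we have both $H_1\ge1/2$ and $H_2\le8B^{60}$.

Call the trial *successful* if some distribution on fitting paths has $\mathbb E\,\kappa_{1/\theta_R}\le32B^{60}$ for two independent samples. On the event just described, $h/H_1$ is such a distribution.

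The indicators of the values of independent labels are negatively associated [18]. In particular, decreasing events determined by disjoint sets of these indicators have joint probability at most the product of their probabilities. Failures of distinct trials are such events. A batch of $B^{35}$ trials therefore has no success with probability at most $\exp(-B^5/8)$.

Split the trials into $B^{65}$ batches. There are at most $n^3$ choices of round, directed tree edge, colour, slot and batch. With probability at least $1-e^{-B}$, every batch contains a success. Fix such labels.

**Relay orderings.** Draw the relay orderings independently, using property (b) of the switches. Call a path *served* if entry $\Rightarrow_r$ exit holds in each inner block. Let $\xi_e$ be independent Poisson variables with means $K_0p_e$.

For a successful trial, average
$$\frac{\mathbf 1[\gamma\text{ served}]}{\Pr(\gamma\text{ served})}\prod_{e\in\gamma}\frac{\xi_e}{K_0p_e}$$
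over its distribution on paths. The average has mean 1. In its second moment, a common inner block contributes at most $1/\theta_R$, and a common edge contributes $1+1/(K_0p_e)$. The second moment is thus at most $32B^{60}$, so the average is positive with probability at least $B^{-60}/32$.

Consequently, with probability at least $B^{-61}$ over the relay orderings, it is positive with conditional probability at least $B^{-61}$. Different trials use disjoint inner blocks. So this fails for all successful trials with probability at most $\exp(-B^4)$. By a union bound, we can fix relay orderings for which it holds in some trial, for every directed tree edge, colour and slot.

**Links.** In that trial, select the first served fitting path with all $\xi_e\ge1$, when one exists. Let $\omega$ be the conditional law of its first and last nodes. If $\omega(F)\ge1/B$, a selected path with ends in $F$ exists with probability at least $B^{-62}$.

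Since $1-e^{-Kp_e}\le\min(1,Kp_e)$, the boosted network dominates the union of $B^{63}$ independent repetitions of this experiment. All of them fail with probability at most $e^{-B}$. ∎

### Proof of Lemma 5

A singleton is a 0-switch, and an $r$-switch is an $(r+1)$-switch. It remains to treat a group merged in round $r+1$. Write $\Rightarrow$ for $\Rightarrow_r$.

By the minimax theorem, property (b) follows if, for each probability measure on pairs, some ordering connects pairs of measure at least $\theta_{r+1}$. Let $\nu,\mu$ be the given measures when proving (a), and the marginals of the pair measure when proving (b).

**Layout.** Each member has at most $B^5+1$ ancestors in the tree, counting itself, and there are $B^7$ colours. For some colour, the members with an ancestor of that colour therefore have $(\nu+\mu)$-measure at most $1/B$. Delete these members from the tree. What remains is a tree.

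We will select disjoint subtrees, choose a *centre* in each, and declare each branch at a centre *inward* or *outward*. A member's *height* is its distance from its centre, taken negative in inward branches.

Order the territories of these members by height. Between heights $h$ and $h+1$, insert the territories of the owned blocks with the chosen colour and slot $h$. Sort them by position and give them their relay orderings. Put all other owned territories last. Each tree edge from height $h$ to height $h+1$ now has a link whose paths run forward.

We will apply Lemma 4 to at most $3n^2$ sets $F$, none of which depends on the edge coins. Assume that all the promised paths exist, and that every relation $u\Rightarrow v$ in an owned block is realized by a live path. This fails with probability at most
$$3n^2e^{-B}+n^{3r+2}e^{-B}\le n^{3r+3}e^{-B}.$$
Every connection between two fixed nodes deduced below therefore satisfies $\Rightarrow_{r+1}$.

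For a member $Y$ in an outward branch, let $\omega_Y$ be the link from its parent, and let $\omega_Y^1$ be its first marginal. For any measure $\mu$, let $\mu[Y]$ be the measure of the subtree of $Y$. Zero measures are ignored when normalizing.

**Claim 1.** *Let $J$ be a subset of the parent of $Y$ with $\omega^1_Y(J)\ge2^{-r-2}$. For any $\mu$, the blocks in the subtree of $Y$ can be ordered so that nodes of measure at least $(1-\varepsilon_{r+1}/2)\mu[Y]$ in that subtree are reachable from $J$.*

*Proof.* Let $Y^*$ be a child of $Y$ whose subtree has the most members. Define a measure on $Y$ by
$$\mu_Y=\mu|_Y+\sum_{\text{children }Y'\ne Y^*}\mu[Y']\,\omega^1_{Y'} .$$
Apply (a) to $Y$. As the first measure, use the second marginal of $\omega_Y$ conditioned on $J\times Y$. As the second, use the average of $\omega^1_{Y^*}$ and the normalization of $\mu_Y$.

Each $J\times I_j$ has link measure at least $2^{-r-2}\theta_r\ge1/B$. Hence all of $O=\bigcup_jO_j$ is reachable from $J$. Continue recursively from $O$ in every child $Y'$ with $\omega^1_{Y'}(O)\ge1/2$. These children include $Y^*$.

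The measure lost in $Y$ and in the subtrees of the other children is at most $2\mu_Y(Y\setminus O)\le4\varepsilon_r\mu_Y(Y)$. Each node contributes to at most $1+\log_2n$ of the measures $\mu_Y$. The total loss is thus at most $4\varepsilon_r(1+\log_2n)\mu[Y]\le\varepsilon_{r+1}\mu[Y]/2$. ∎

**Claim 2.** *For any measure $\mu$ on an outward branch, there are orderings of its blocks, a set $O$ containing at least a $2^{-r-3}$ fraction of $\mu$, and a probability measure $\chi$ on the centre, with the following property. All of $O$ is reachable from any prescribed set $J$ with $\chi(J)\ge B^{-1/2}$.*

*Proof.* Let $Y$ be the first member of the branch. Apply (a) to $Y$ with the second marginal of $\omega_Y$ and the normalization of
$$\mu'=\mu|_Y+\sum_{\text{children }Y'}\mu[Y']\,\omega^1_{Y'} .$$
Some $j$ has $\mu'(O_j)\ge2^{-r-1}\mu[Y]$. Children with $\omega^1_{Y'}(O_j)<2^{-r-2}$ account for at most half of this lower bound. Apply Claim 1 from $O_j$ to the other children. Together with $O_j$, this gives a set $O$ of the required measure, reachable from every node of $I_j$.

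Let $\chi$ be the first marginal of $\omega_Y$ conditioned on the second coordinate lying in $I_j$. If $\chi(J)\ge B^{-1/2}$, then $\omega_Y(J\times I_j)\ge\theta_rB^{-1/2}\ge1/B$, as required. ∎

Reversing an ordering exchanges $u\Rightarrow v$ with $v\Rightarrow u$, and links exist in both directions. Both claims therefore hold for inward branches, with "can reach" in place of "is reachable from."

For a node $v$ in the set $O$ of Claim 2, write $\chi_v=\chi$. For a node $v$ in a centre, let $\chi_v$ be the point mass at $v$.

**Claim 3.** *Let $0<\varepsilon<1$, and let a tree have vertex weights $\nu$ of total at least $1/2$ and $\mu$ of total at most 1. After deleting at most one edge, one can choose a centre and inward branches in each component so that:*

- *the inward branches have total $\mu$-weight at most $2\varepsilon$;*
- *each centre, together with its inward branches, has $\nu$-weight at least $\varepsilon/42$.*

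*Proof.* Root the tree. Repeatedly mark a lowest vertex whose remaining subtree has $\mu$-weight above $\varepsilon$, and remove that subtree. Also mark the root and all lowest common ancestors of marked vertices. There are at most $2/\varepsilon$ marks. Each component of unmarked vertices has $\mu$-weight at most $\varepsilon$, and has one or two marked neighbours.

At most $2/\varepsilon$ components have two marked neighbours. At each marked vertex, pack the other adjacent components greedily into bundles of $\mu$-weight at most $2\varepsilon$, all but one of weight above $\varepsilon$. There are at most $3/\varepsilon$ bundles. Hence some marked vertex, bundle or two-neighbour component has $\nu$-weight at least $\varepsilon/14$.

In the first two cases, take the marked vertex as the centre and the bundle, if any, as the inward branches.

In the third case, project the component's $\nu$-weight onto the path between its marked neighbours. If one vertex receives at least a third, take it as the centre, with its off-path branches inward. Otherwise some edge of the path has at least a third on each side. Delete this edge. Take the two marked neighbours as centres, and the two parts of the component as inward branches. ∎

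**Property (a).** Apply Claim 3 with $\varepsilon=\varepsilon_r$, and apply the inward form of Claim 2 to $\nu$ in each inward branch. At a centre $X$, put
$$\nu_0=\sum_u\nu(u)\chi_u,\qquad \mu_0=\mu|_X+\sum_Y\mu[Y]\,\omega^1_Y .$$
Here $u$ ranges over $X$ and the sets just obtained in its inward branches, and $Y$ ranges over the first members of its outward branches. We have $\nu_0(X)\ge2^{-r-3}\varepsilon_r/42$.

Apply (a) to $X$ with these measures normalized, obtaining $I_j,O_j$. Let $I'_j$ consist of the nodes $u$ with $\chi_u(I_j)\ge\theta_r/2$. Each of them reaches $I_j$, and hence all of $O_j$. By averaging,
$$\nu(I'_j)\ge\theta_r\nu_0(X)/2\ge\theta_{r+1}.$$

An outward branch with $\omega^1_Y(\bigcup_jO_j)\ge1/2$ has $\omega^1_Y(O_j)\ge2^{-r-1}$ for some $j$. Apply Claim 1 to it from one such $O_j$. Let $O'_j$ consist of $O_j$ and all nodes obtained from it in this way.

The one or two centres give at most $2^{r+1}$ pairs $I'_j,O'_j$. Measure is missed only in the deleted members, in the inward branches, at the centres and their abandoned branches, and in Claim 1. These losses total at most
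$$1/B+2\varepsilon_r+2\varepsilon_r+\varepsilon_{r+1}/2\le\varepsilon_{r+1}.$$

**Property (b).** Take a centroid decomposition of the remaining tree. It has at most $1+\log_2n$ levels, each consisting of disjoint subtrees with centres. For any two members, some level has a subtree containing both, with its centre on the path between them. Keep the level accounting for the largest pair measure.

Declare its branches inward or outward at random. Each pair $(u,v)$ counted at this level has, with probability at least $1/4$, both $u$ in the centre or an inward branch and $v$ in the centre or an outward branch. Fix a choice that retains at least a quarter of their measure.

Apply the inward form of Claim 2 to the first marginal, and restrict the pair measure to the resulting sets. Then apply the outward form to the second marginal, and restrict again. The surviving measure is at least
$$\frac{4^{-r-3}}{8(1+\log_2n)} .$$

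At each centre, property (b) gives an ordering for which the relation $\Rightarrow$ has $(\chi_u\otimes\chi_v)$-measure at least $\theta_r$, on average over the surviving pairs. For at least a $\theta_r/2$ fraction of these pairs, that measure is at least $\theta_r/2$. For such a pair, the set
$$J=\big\{a:\ \chi_v(\{b:a\Rightarrow b\})\ge\theta_r/4\big\}$$
has $\chi_u(J)\ge\theta_r/4\ge B^{-1/2}$. By Claim 2, $u$ reaches $J$, and every node of $J$ reaches $v$. These pairs have total measure at least $\theta_{r+1}$.

Finally, we count the sets $F$. Claim 1 and the proof of (a) use at most $2^{r+1}$ per member. The proof of (b) uses at most $2n^2$ more, one for each choice of a branch and a node $a$ or $v$. The total is at most $3n^2$. ∎

### Proof of Theorem 2

Let $Z$ be the last active block. In $|Z|$ and in counting measure on $Z$, the node $s$ counts as $|S|$ nodes. For a retired block $w$, put
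$$z(w)=\sum_Pp(P),\qquad p(P)=\prod_{e\in P}p_e,$$
where $P$ ranges over the routes from $Z$ to $w$.

**The original spread.** Suppose a node of $w$ is activated. Contracting the blocks and erasing loops gives a live path from $Z$ to $w$. Either this path is a route, or its first $\ell$ edges form one. By Lemma 1(a), a live route from $Z$ with exactly $\ell$ edges exists with probability at most $n\delta B^{-\ell}\le n^{-3}$. Therefore
$$\sigma(S)\le|Z|+\sum_w|w|\,z(w)+n^{-2}.\tag{6}$$

**Reaching retired blocks.** Draw the labels. If they are good, all blocks are $R$-switches by Lemma 5, and we give the final blocks independent orderings from property (b). Draw the Poisson variables $\xi_e$ as before.

Say that a route $P$ from $Z$ to $w$ *delivers* to $v\in w$ if the following hold.

1. For every $i$, its $i$th retired block, counting $w$, is final with position $i$.
2. Each of these blocks satisfies entry $\Rightarrow_R$ exit, where $v$ is the exit of $w$.
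3. Every edge of $P$ has $\xi_e\ge1$.

For the calculation only, regard condition 2 as satisfied when the labels are not good. Put
$$D_P=\frac{\mathbf 1[\text{condition 1}]}{\Pr(\text{condition 1})}\cdot
\frac{\mathbf 1[\text{condition 2}]}{\Pr(\text{condition 2}\mid\text{labels})}\cdot
\prod_{e\in P}\frac{\xi_e}{K_0p_e},$$
with $D_P=0$ if condition 1 fails. Then $\mathbb ED_P=1$ and $\mathbb E[D_PD_{P'}]\le\kappa_A(P,P')$, where $w$ is counted as an inner block.

If $P'$ shares $j$ retired blocks with $P$, the last is $w$, and they cut $P'$ into $j$ segments. The count in the proof of Lemma 1(b) gives
$$\sum_{P'}p(P')\,\kappa_A(P,P')\le\sum_{j\ge1}(2\delta\ell A)^j\le1 .$$
Thus $\sum_Pp(P)D_P$ has mean $z(w)$ and second moment at most $z(w)$. Some route therefore delivers to $v$ with probability at least $z(w)$.

The labels are good with probability at least $1-e^{-B}$. We can thus fix good labels and orderings of the final blocks so that the expected number of nodes receiving a delivery is at least
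$$\sum_w|w|\,z(w)-ne^{-B}.\tag{7}$$

**The ordering.** For each node receiving a delivery, select the first delivering route. Let $\mu'(u)$ be the expected number of nodes whose selected route starts at $u\in Z$. Apply property (a) to $Z$, with $\nu$ the point mass at $s$ and $\mu$ proportional to counting measure plus $\mu'$. Every $I_j$ contains $s$, so $s\Rightarrow_R u$ for all $u$ in a set of $\mu$-measure at least $1-\varepsilon_R$.

Place the territory of $Z$ first, then the territories of the final blocks by position, and then all remaining nodes. Couple the coins so that each edge with $\xi_e\ge1$ is live at boost $K$. All the relations $\Rightarrow_R$ are realized together, except with probability at most $n^{3R+2}e^{-B}$. The spread along forward edges is therefore at least
$$(1-\varepsilon_R)\big(|Z|+\mu'(Z)\big)-n^{3R+3}e^{-B}.$$

By (6) and (7), and since $\varepsilon_R=(\ln n)^{-2}$ and $\sigma(S)\ge1$, this is at least $(1-1/\ln n)\sigma(S)$. Moving $s$ to the front and replacing it by the seeds preserves every forward path from $s$. Finally, $K=B^{1324}=\exp(O((\ln n)^{4/5}\ln\ln n))$. ∎
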